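# Few-Step Adaptation Is Quadratic in Stability: Tight Excess Risk Bounds for MAML

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic meta-learning (MAML) adapts a learnt initialization to a new task by $q$ gradient steps of size $\alpha$ on $K$ samples. For Lipschitz and $L$-smooth losses, Zhou et al. [2021] bounded the excess risk by an initialization term plus a statistical term of order $(1+2\alpha L)^q/K$. The sharpest form of this stability argument gives $(1+\alpha L)^q/K$. We prove that, under the same assumptions, the excess risk pays only the *square* of the latter quantity, plus the term $\alpha q/K$ that convex problems already incur. We also prove matching lower bounds. Together they determine the dimension-free worst-case excess risk up to a universal constant, jointly in the sample size, step size, step number, initialization distance, and the Lipschitz, smoothness and weak convexity constants. The squared exponential term is attained in dimension $\widetilde{O}(K)$, on every training set, from an initialization that minimizes both the population risk and the MAML objective.

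## 1 INTRODUCTION

MAML [Finn et al., 2017] learns an initialization $\theta^*$ from past tasks. On a new task $T$, it runs $q$ steps of gradient descent from $\theta^*$ on $K$ samples and returns the last iterate $\theta_T^q$. The samples are few and are reused at every step, so the main concern is how quickly adaptation overfits.

Zhou et al. [2021, Theorem 1] studied this question for $G$-Lipschitz, $L$-smooth losses and $\alpha\le 1/L$. With $\theta_T^*$ a population minimizer of task $T$, their bound on the excess risk is

$$
\mathsf{ER}(\theta_T^q)\le \frac{2G^2\big((1+2\alpha L)^q-1\big)}{KL}+\frac1{2\alpha}\mathbb E_T\|\theta^*-\theta_T^*\|^2. \tag{1}
$$

The first term is $G$ times a bound on the *stability* of adaptation, that is, on how far $\theta_T^q$ moves when one sample is replaced. It controls the gap between test loss and training loss. However, this gap can grow because the training loss falls, with no harm to the test loss. So (1) leaves open *how much test performance $q$ adaptation steps can actually cost*.

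**Contributions.** We answer this question up to a universal constant.

First, we prove that the excess risk is quadratic in the stability. Under the assumptions of (1), Theorem 1 gives

$$
\mathsf{ER}(\theta_T^q)\le \frac{8\alpha qG^2}{K}+\frac{22G^2}{L}\left(\frac{(1+\alpha L)^q-1}{K}\right)^2+\frac L2\,\mathbb E_T\|\theta^*-\theta_T^*\|^2. \tag{2}
$$

This needs no Polyak–Łojasiewicz, low-noise or dimension condition. The theorem also covers $\mu$-weakly convex losses for every $\mu\in[0,L]$, with base $1+\alpha\mu$. Its proof shows that the decrease of the training loss pays for the part of the generalization gap that is linear in the stability.

Second, we show that the result is tight. Theorem 2 constructs a task on which adaptation from an optimal initialization incurs the squared term, with the same base. Theorem 3 then gives the worst-case excess risk for all parameter values, from convex to fully nonconvex losses and from one step to arbitrarily many.

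## 2 RELATED WORK

The first term of (1) belongs to the stability analysis of Bousquet and Elisseeff [2002] and Hardt et al. [2016]. Richards and Rabbat [2021] replaced $L$ in the exponent by the weak convexity constant $\mu$ of the empirical risk. Their test error bound for a random iterate contains the term $\frac{2\alpha qG^2}{K}\exp\big(\frac{\alpha q\mu}{1-2\alpha\mu}\big)$. Lei and Ying [2020] and Nikolakakis et al. [2023] replaced the Lipschitz constant by the training loss. These bounds remain linear in the stability unless the training loss is small.

A second line of work bounds the difference between empirical and population gradients through stability [Lei, 2023, Nguyen-Cung and Nguyen, 2026]. The latter paper obtains excess risk bounds that are quadratic in the stability under gradient domination, which we do not assume. Our Lemma 3 is a second-moment calculation of the kind used in these works and by Feldman and Vondrák [2018]. Inserting such a calculation directly into the descent lemma gives the correct order of the squared term when $\mu$ is comparable to $L$, but loses a factor of up to $L/\mu$ otherwise. We avoid this loss with a potential function. It includes a time-weighted gradient norm, a device known in optimization [Taylor and Bach, 2019].

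For lower bounds, Zhang et al. [2023] proved that the rate $1/(\alpha q)+\alpha q/K$ is tight for smooth convex losses. The convex examples in our Theorem 3 are variants of theirs and of the Huber example of Drori and Teboulle [2014]. Zhang et al. [2022] proved lower bounds on stability, which do not imply lower bounds on excess risk. Our main construction borrows two ideas from nonsmooth convex optimization: exponentially many nearly orthogonal directions [Feldman, 2016], and recording the sample in the iterate [Schliserman et al., 2024, Livni, 2024]. The additional difficulty here is to attain the full expansion rate with smooth losses while keeping the initialization a global population minimizer.

## 3 THEORETICAL ANALYSIS OF MAML

We fix the notation, state the upper bounds, and then show that they are tight.

### 3.1 FORMULATION OF MAML

A task $T\sim\mathcal T$ is a distribution over labelled samples $z$, and $\ell(\theta,z)$ is the loss of the parameter $\theta\in\mathbb R^d$ on $z$. For $K$ independent samples $D_T=\{z_i\}_{i=1}^K$, the population and empirical risks are

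$$
\mathcal L(\theta)=\mathbb E_{z\sim T}\,\ell(\theta,z),\qquad \mathcal L_{D_T}(\theta)=\frac1K\sum_{i=1}^K\ell(\theta,z_i).
$$

The MAML objective is $\mathbb E_T\mathbb E_{D_T}\mathcal L(\theta-\alpha\nabla\mathcal L_{D_T}(\theta))$. Given any initialization $\theta^*$ independent of $D_T$, adaptation computes

$$
\theta_T^0=\theta^*,\qquad \theta_T^{t+1}=\theta_T^t-\alpha\nabla\mathcal L_{D_T}(\theta_T^t).
$$

Following Zhou et al. [2021], we assume that $\mathcal L$ has a minimizer $\theta_T^*$ and study

$$
\mathsf{ER}(\theta_T^q)=\mathbb E_T\mathbb E_{D_T}\big[\mathcal L(\theta_T^q)-\mathcal L(\theta_T^*)\big].
$$

**Definition 1** (Regular losses)**.** *Let $G,L>0$ and $0\le\mu\le L$. A loss is $(G,L,\mu)$-regular if, for every $z$, the function $\ell(\cdot,z)$ is $G$-Lipschitz, its gradient is $L$-Lipschitz, and $\ell(\cdot,z)+\frac\mu2\|\cdot\|^2$ is convex.*

The last condition is $\mu$-weak convexity. It holds automatically for $\mu=L$, so **the case $\mu=L$ is exactly the setting of (1)**.

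Put $\rho=1+\alpha\mu$ and define

$$
\delta_q=\frac{\alpha G}{K}\sum_{k=0}^{q-1}\rho^k,\qquad \bar\delta_0=0,\quad \bar\delta_{t+1}=\bar\delta_t+\alpha\min\Big\{G,\ \mu\bar\delta_t+\frac GK\Big\}.
$$

For $\mu>0$ we have $\delta_q=G(\rho^q-1)/(\mu K)$. The sequence $\bar\delta_q$ obeys the same recursion as $\delta_q$, with increments capped at $\alpha G$. Hence $\bar\delta_q\le\delta_q$, with equality when $\rho^{q-1}\le K$. Replacing one sample moves $\theta_T^q$ by at most $2\bar\delta_q$ (Lemma 2).

### 3.2 TESTING PERFORMANCE ANALYSIS

We measure the progress on the training data and the quality of the initialization by

$$
J_q=\mathbb E_T\mathbb E_{D_T}\big[\mathcal L_{D_T}(\theta^*)-\mathcal L_{D_T}(\theta_T^q)\big],
$$

$$
B_q=\mathbb E_T\min\Big\{\mathcal L(\theta^*)-\mathcal L(\theta_T^*),\ 2\Big(\mu+\frac1{\alpha q}\Big)\|\theta^*-\theta_T^*\|^2\Big\}.
$$

**Theorem 1. (Testing Performance Analysis)** *Let the loss be $(G,L,\mu)$-regular, $0<\alpha\le1/L$ and $K,q\ge1$.*

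*(a) The generalization gap satisfies*

$$
\mathbb E_T\mathbb E_{D_T}\big[\mathcal L(\theta_T^q)-\mathcal L_{D_T}(\theta_T^q)\big]\le\min\bigg\{2G\bar\delta_q,\ 2\sqrt{J_q\Big(\frac{\alpha qG^2}K+20L\delta_q^2\Big)}+2L\delta_q^2\bigg\}.
$$

*(b) The excess risk satisfies*

$$
\mathsf{ER}(\theta_T^q)\le B_q+\min\Big\{2G\bar\delta_q,\ \frac{8\alpha qG^2}K+22L\delta_q^2\Big\}.
$$

*(c) If $\alpha qL\le1$, then also*

$$
\mathsf{ER}(\theta_T^q)\le2\,\mathbb E_T\big[\mathcal L(\theta^*)-\mathcal L(\theta_T^*)\big]+\frac{8L(\alpha qG)^2}K.
$$

The proof is in Appendix B. The entry $2G\bar\delta_q$ in (a) and (b) is the classical stability bound, and the second entry is the improvement. Smoothness gives $B_q\le\frac L2\mathbb E_T\|\theta^*-\theta_T^*\|^2$. Thus (b) implies (2) and is never larger than (1). Unlike the initialization term of (1), $B_q$ stays bounded as $\alpha\to0$.

Part (a) describes when adaptation helps. Once the training progress $J_q$ is much larger than $\alpha qG^2/K+L\delta_q^2$, almost all of it transfers to the test loss.

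To see the size of the improvement, take $G=L=\mu=\alpha=1$, $\theta^*=\theta_T^*$ and $2^q=\sqrt K$.

| Analysis | Order of the excess risk bound |
|---|---|
| Zhou et al. [2021] | $3^q/K\approx K^{-0.21}$ |
| Classical stability with the best base | $K^{-1/2}$ |
| Theorem 1 (tight by Theorem 3) | $(\log K)/K$ |

### 3.3 TIGHTNESS ANALYSIS

The exponential term cannot be removed by learning a better initialization.

**Theorem 2. (Overfitting from an Optimal Initialization)** *There is a universal constant $c_0>0$ with the following property. For all $G>0$, $0<\mu\le L$ and $K\ge1$, there is a single task with a $(G,L,\mu)$-regular loss in dimension $O(K\log^5(2K))$ such that, for every $0<\alpha\le1/L$:*

*(a) $\theta^*=0$ globally minimizes both the population risk and the MAML objective;*

*(b) for every training set of size $K$ and every $q\ge86/(\alpha\mu)$,*

$$
\mathcal L(\theta_T^q)-\mathcal L(\theta^*)\ge c_0\min\{L\bar\delta_q^2,\ G\bar\delta_q\}.
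$$

The proof is in Appendix C.

Let $\mathsf{ER}^{\sup}$ be the supremum of $\mathsf{ER}(\theta_T^q)$ over all dimensions, $(G,L,\mu)$-regular losses, task distributions and initializations with $\mathbb E_T\|\theta^*-\theta_T^*\|^2\le R^2$.

**Theorem 3. (Worst-Case Excess Risk)** *For all $G,L>0$, $\mu\in[0,L]$, $0<\alpha\le1/L$, $R\ge0$ and $K,q\ge1$,*

$$
c_1(M_1+M_2+M_3)\le\mathsf{ER}^{\sup}\le22(M_1+M_2+M_3),
$$

*where $c_1>0$ is universal and*

$$
M_1=\min\Big\{GR,\ LR^2,\ \Big(\mu+\frac1{\alpha q}\Big)R^2\Big\},\quad M_2=\frac{G^2}K\min\{\alpha q,\ L\alpha^2q^2\},\quad M_3=\min\{L\bar\delta_q^2,\ G\bar\delta_q\}.
$$

The proof is in Appendix D. The three terms are the costs of the initialization, of sampling noise, and of sample reuse. For example, let $G=L=\mu=1$, $R=0$ and $\alpha q\ge1$. For small $\epsilon$, the number of shots needed to guarantee excess risk $\epsilon$ is

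$$
\Theta\Big(\frac{\alpha q}{\epsilon}+\frac{\rho^q}{\sqrt\epsilon}\Big),
$$

whereas the classical stability bound requires order $\rho^q/\epsilon$.

## 4 CONSEQUENCES FOR TASK SIMILARITY AWARE MAML

TSA-MAML [Zhou et al., 2021] learns several initializations and assigns one of them, $\mathcal A(T)$, to each task. Our proof of Theorem 1 treats each task separately, which immediately gives the following result.

**Corollary 1.** *If $\mathcal A(T)$ is chosen without using $D_T$, then Theorem 1 holds with $\mathcal A(T)$ in place of $\theta^*$. In particular,*

$$
\mathsf{ER}(\theta_T^q)\le\min\Big\{\frac L2,\ 2\mu+\frac2{\alpha q}\Big\}\,\mathbb E_T\|\mathcal A(T)-\theta_T^*\|^2+\frac{8\alpha qG^2}K+22L\delta_q^2.
$$

The lower bounds for $M_2$ and $M_3$ use tasks initialized at their own optimum. So clustering can reduce $M_1$, but even a perfect assignment leaves the other two terms in the worst case.

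## 5 CONCLUSION

We determined the dimension-free worst-case excess risk of gradient-based adaptation up to a universal constant. The exponential dependence on the step number is unavoidable, but it enters through the square of the stability. Our upper bounds hold in expectation. The lower-bound constants are very small and not optimized, and the hard losses take negative values, as the assumptions permit. The exact rate for a prescribed dimension remains open.

## A AUXILIARY LEMMAS

We use two standard facts of convex analysis.

**(F1)** For a differentiable convex function $f$ and $\beta>0$, the following are equivalent: $f$ is $\beta$-smooth; $\frac\beta2\|\cdot\|^2-f$ is convex; and $\|\nabla f(\theta')-\nabla f(\theta)\|^2\le\beta\langle\nabla f(\theta')-\nabla f(\theta),\theta'-\theta\rangle$ for all $\theta,\theta'$.

**(F2)** If $f$ is convex and $g$-Lipschitz, then its Moreau envelope $\operatorname{env}_\beta f(y)=\min_w\{f(w)+\frac\beta2\|y-w\|^2\}$ is convex, $g$-Lipschitz, $\beta$-smooth and at most $f$.

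**Lemma 1.** *Let $f$ be $L$-smooth and $\mu$-weakly convex. Put $\Delta=\theta'-\theta$ and $v=\nabla f(\theta')-\nabla f(\theta)$. Then*

$$
\text{(i) }\ \|v\|^2\le L\langle v,\Delta\rangle+2\mu L\|\Delta\|^2,\qquad\text{(ii) }\ \|\Delta-\alpha v\|\le\rho\|\Delta\|.
$$

*Proof.* Applying (F1) to $f+\frac\mu2\|\cdot\|^2$ gives $\|v\|^2\le(L-\mu)\langle v,\Delta\rangle+\mu L\|\Delta\|^2$. Since $-\langle v,\Delta\rangle\le L\|\Delta\|^2$, (i) follows. For (ii), let $\psi=\frac12\|\cdot\|^2-\alpha f$. Both $\psi$ and $\frac\rho2\|\cdot\|^2-\psi$ are convex, so $\nabla\psi$ is $\rho$-Lipschitz. ∎

For the rest of Appendices A and B, fix a task and write $S=D_T$ and $\theta_t=\theta_T^t$. Let $S^i$ be $S$ with $z_i$ replaced by an independent copy. Let $\theta_t^i$ be the iterates on $S^i$, and put $\Delta_t^i=\theta_t^i-\theta_t$ and

$$
V_t^i=\frac1K\sum_{j\ne i}\|\nabla\ell(\theta_t^i,z_j)-\nabla\ell(\theta_t,z_j)\|^2.
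$$

**Lemma 2.** *For every $i$ and every realization, $\|\Delta_t^i\|\le2\bar\delta_t$ and $\alpha\sum_{t<q}V_t^i\le8L\delta_q^2$.*

*Proof.* Drop the index $i$, and let $\bar v=\frac1K\sum_{j\ne i}[\nabla\ell(\theta_t^i,z_j)-\nabla\ell(\theta_t,z_j)]$. Then $\Delta_{t+1}=\Delta_t-\alpha\bar v+n$ with $\|n\|\le2\alpha G/K$. Lemma 1(ii) and the Lipschitz condition give

$$
\|\Delta_{t+1}\|\le\min\{\rho\|\Delta_t\|+2\alpha G/K,\ \|\Delta_t\|+2\alpha G\}.
$$

The first claim follows by induction.

Lemma 1(i) gives $\langle\bar v,\Delta_t\rangle\ge V_t/L-2\mu\|\Delta_t\|^2$, and Jensen's inequality gives $\|\bar v\|^2\le V_t$. Since $\alpha\le1/L$,

$$
\|\Delta_t-\alpha\bar v\|^2\le(1+4\alpha\mu)\|\Delta_t\|^2-\alpha V_t/L.
$$

Also, $\|\Delta_{t+1}\|^2-\|\Delta_t-\alpha\bar v\|^2\le2\langle\Delta_{t+1},n\rangle\le8\alpha G\delta_{t+1}/K$. Therefore

$$
\alpha V_t/L\le\|\Delta_t\|^2-\|\Delta_{t+1}\|^2+16\alpha\mu\delta_t^2+8\alpha G\delta_{t+1}/K.
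$$

The last two terms sum to at most $8(\delta_{t+1}+\delta_t)(\alpha\mu\delta_t+\alpha G/K)=8(\delta_{t+1}^2-\delta_t^2)$. Summing over $t<q$ proves the second claim. ∎

Let $\mathbb E_i$ average over $z_i$ alone, and put $P_i=I-\mathbb E_i$. The $P_i$ are commuting orthogonal projections on square-integrable vector-valued functions of $S$, and

$$
\mathbb E\|P_iX\|^2=\tfrac12\mathbb E\|X(S^i)-X(S)\|^2. \tag{3}
$$

Define

$$
w_{i,t}=\nabla\ell(\theta_t,z_i),\qquad g_t=\frac1K\sum_iw_{i,t},\qquad\zeta_t=\frac1K\sum_iP_iw_{i,t}.
$$

**Lemma 3.** *For $0\le s\le q$, we have $\alpha\sum_{t=s}^{q-1}\mathbb E\|\zeta_t\|^2\le\alpha(q-s)G^2/K+4L\delta_q^2$.*

*Proof.* Each diagonal term satisfies $\mathbb E\|P_iw_{i,t}\|^2\le G^2$. For $i\ne j$,

$$
\mathbb E\langle P_iw_{i,t},P_jw_{j,t}\rangle=\mathbb E\langle P_jw_{i,t},P_iw_{j,t}\rangle\le\tfrac12\mathbb E\|P_jw_{i,t}\|^2+\tfrac12\mathbb E\|P_iw_{j,t}\|^2.
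$$

By (3), $\mathbb E\|\zeta_t\|^2\le G^2/K+\frac1{2K}\sum_i\mathbb EV_t^i$. Now sum over $t$ and use Lemma 2. ∎

Finally, put

$$
\phi_t=\mathbb E\mathcal L_S(\theta_t),\quad a_t=\mathbb E\|g_t\|^2,\quad b_t^2=\frac1K\sum_i\mathbb E\|w_{i,t+1}-w_{i,t}\|^2,\quad W_t=\sum_{k=1}^t\rho^{-k}.
$$

Write $\mathcal L^*=\mathcal L(\theta_T^*)$ and $R_T=\|\theta^*-\theta_T^*\|$.

**Lemma 4.** *The following hold.*

1. *$\phi_t-\phi_{t+1}\ge\alpha a_t/2$ and $a_{t+1}\le\rho^2a_t$.*
2. *$b_t^2\le\alpha L\big((1+4\alpha\mu)a_t-a_{t+1}\big)$.*
3. *$\phi_t-\mathcal L^*\le\frac12\big(\mu+\frac1{\alpha t}\big)R_T^2$ for $t\ge1$.*

*Proof.* Part 1 consists of the descent lemma and of Lemma 1(ii) with $f=\mathcal L_S$ and $\Delta=-\alpha g_t$.

For part 2, average Lemma 1(i) over the samples, with $\Delta=-\alpha g_t$:

$$
b_t^2\le-\alpha L\,\mathbb E\langle g_{t+1}-g_t,g_t\rangle+2\mu L\alpha^2a_t=\frac{\alpha L}2\Big((1+4\alpha\mu)a_t-a_{t+1}+\mathbb E\|g_{t+1}-g_t\|^2\Big).
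$$

Since $\mathbb E\|g_{t+1}-g_t\|^2\le b_t^2$ and $\alpha L\le1$, the claim follows.

For part 3, write $u=\theta_T^*$. Descent and weak convexity give

$$
\mathcal L_S(\theta_{k+1})-\mathcal L_S(u)\le\langle g_k,\theta_k-u\rangle+\frac\mu2\|\theta_k-u\|^2-\frac\alpha2\|g_k\|^2=\frac{\rho\|\theta_k-u\|^2-\|\theta_{k+1}-u\|^2}{2\alpha}.
$$

Multiply by $\rho^{-k-1}$, sum over $k<t$ and take expectations. As $\phi_k$ is nonincreasing, $\phi_t-\mathcal L^*\le R_T^2/(2\alpha W_t)$. If $\mu=0$, then $W_t=t$. Otherwise $\frac1{\alpha W_t}=\mu+\frac\mu{\rho^t-1}\le\mu+\frac1{\alpha t}$. ∎

## B PROOF OF THEOREM 1

### B.1 The linear part of the generalization gap

Define

$$
A_t=\frac1K\sum_i\mathbb E\langle w_{i,t},\Delta_t^i\rangle=-\frac1K\sum_i\mathbb E\langle w_{i,t},P_i\theta_t\rangle.
$$

Then $A_0=0$ and $|A_t|\le2G\delta_t$. Since $z_i$ is independent of $\theta_t^i$, we have $\mathbb E\mathcal L(\theta_t)=\frac1K\sum_i\mathbb E\ell(\theta_t^i,z_i)$. By Lemma 2, Lipschitz continuity and smoothness respectively give

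$$
\mathbb E\mathcal L(\theta_t)\le\phi_t+2G\bar\delta_t,\qquad\mathbb E\mathcal L(\theta_t)\le\phi_t+A_t+2L\delta_t^2. \tag{4}
$$

The next lemma is the main step. It charges the growth of $A_t$ to the decrease of $\phi_t$. Put $\omega_t=\alpha W_t/16$.

**Lemma 5.** *For every $\kappa>0$ and $0\le s\le q$,*

$$
A_q\le A_s+\kappa(\phi_s+\omega_sa_s-\phi_q)+\frac1\kappa\Big(\frac{\alpha(q-s)G^2}K+20L\delta_q^2\Big).
$$

*Proof.* Since $P_i$ is self-adjoint and $\theta_{t+1}-\theta_t=-\alpha g_t$,

$$
A_{t+1}-A_t=\alpha\,\mathbb E\langle\zeta_t,g_t\rangle-\frac1K\sum_i\mathbb E\langle w_{i,t+1}-w_{i,t},P_i\theta_{t+1}\rangle.
$$

By (3) and Lemma 2, the last term has absolute value at most $\sqrt2\,b_t\delta_{t+1}$. Young's inequality gives

$$
A_{t+1}-A_t\le\kappa\Big(\frac{\alpha a_t}4+\frac{\omega_{t+1}b_t^2}{\alpha L}\Big)+\frac1\kappa\Big(\alpha\,\mathbb E\|\zeta_t\|^2+\frac{8L\delta_{t+1}^2}{W_{t+1}}\Big). \tag{5}
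$$

Because $\alpha\mu W_{t+1}=1-\rho^{-t-1}$,

$$
(1+4\alpha\mu)\omega_{t+1}-\omega_t=\frac\alpha{16}\rho^{-t-1}+\frac\alpha4(1-\rho^{-t-1})\le\frac\alpha4.
$$

By Lemma 4, the first bracket in (5) is therefore at most

$$
\frac{\alpha a_t}2+\omega_ta_t-\omega_{t+1}a_{t+1}\le(\phi_t+\omega_ta_t)-(\phi_{t+1}+\omega_{t+1}a_{t+1}).
$$

For the second bracket, note that $\delta_{t+1}/W_{t+1}=\alpha G\rho^{t+1}/K=\rho(\delta_{t+1}-\delta_t)$ and $\rho\le2$. Hence $8L\delta_{t+1}^2/W_{t+1}\le16L(\delta_{t+1}^2-\delta_t^2)$. Sum (5) over $s\le t<q$, apply Lemma 3, and drop the nonpositive term $-\kappa\omega_qa_q$. ∎

### B.2 Proof of the three claims

**Part (a).** The first entry is the first inequality in (4). For the second, combine (4) with Lemma 5 at $s=0$, average over tasks, and take the infimum over $\kappa$.

**Part (b).** The entry $2G\bar\delta_q$ follows from (4), Lemma 4(3) and $\phi_q\le\phi_0=\mathcal L(\theta^*)$. For the other entry, (4) and Lemma 5 with $\kappa=1$ give

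$$
\mathbb E\mathcal L(\theta_q)\le\phi_s+\omega_sa_s+2G\delta_s+\frac{\alpha(q-s)G^2}K+22L\delta_q^2. \tag{6}
$$

Taking $s=0$ proves the bound with initialization term $\mathcal L(\theta^*)-\mathcal L^*$. It remains to prove it with $2(\mu+\frac1{\alpha q})R_T^2$.

If $\mu=0$, then $2G\delta_q=2\alpha qG^2/K$, so (4) and Lemma 4(3) suffice. Otherwise let $m=\lceil1/(3\alpha\mu)\rceil$. Then $\rho^{2m-1}\le2e^{2/3}<4$, and so

$$
2G\delta_t\le8\alpha tG^2/K\qquad\text{for }t\le2m.
$$

If $q\le2m$, then (4) and Lemma 4(3) again suffice. If $q>2m$, take $s=2m$. By Lemma 4(1),

$$
\phi_m-\phi_{2m}\ge\frac\alpha2a_{2m}\sum_{j=1}^m\rho^{-2j}=\frac{\alpha W_{2m}}{2(1+\rho)}a_{2m}\ge\omega_{2m}a_{2m}.
$$

Thus $\phi_s+\omega_sa_s\le\phi_m\le\mathcal L^*+2\mu R_T^2$, and (6) gives the claim. Take the smaller of the two bounds for each task, and average over tasks.

**Part (c).** Let $\tilde\theta_t$ be the deterministic gradient descent iterates on $\mathcal L$ from $\theta^*$. By Lemma 1(ii),

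$$
\|\theta_{t+1}-\tilde\theta_{t+1}\|\le\rho\|\theta_t-\tilde\theta_t\|+\alpha\|\nabla\mathcal L_S(\tilde\theta_t)-\nabla\mathcal L(\tilde\theta_t)\|.
$$

The last norm has second moment at most $G^2/K$, and $\rho^q\le e$. Minkowski's inequality gives $\mathbb E\|\theta_q-\tilde\theta_q\|^2\le8(\alpha qG)^2/K$. By smoothness and Young's inequality,

$$
\mathcal L(\theta_q)\le\mathcal L(\tilde\theta_q)+\frac{\|\nabla\mathcal L(\tilde\theta_q)\|^2}{2L}+L\|\theta_q-\tilde\theta_q\|^2.
$$

The claim follows from $\|\nabla\mathcal L\|^2\le2L(\mathcal L-\mathcal L^*)$ and $\mathcal L(\tilde\theta_q)\le\mathcal L(\theta^*)$. ∎

## C PROOF OF THEOREM 2

The parameter has two blocks, $\theta=(x,y)$. The block $x$ records the training set. A small bump then pushes $y$ in a direction specific to that set. Along this direction the training losses have curvature close to $-\mu$, while the population risk increases.

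### C.1 Construction

Set

$$
g=\frac G4,\qquad r=\frac g{\mu K},\qquad\varepsilon=\frac1{6\log_2(2K)},\qquad N=\Big\lceil\frac{16K}{\varepsilon^3}\Big\rceil.
$$

Samples are uniform on $\{1,\dots,N\}$. A training set is described by its count vector $c\in\mathbb Z_{\ge0}^N$, whose entries sum to $K$. There are at most $N^K$ count vectors. Write $z\in c$ when $c_z\ge1$, and put $\tilde c=c-\frac KN\mathbf 1$. Then $\tilde c_z\ge3/4$ for $z\in c$.

We use the one-sided Huber function $h_\beta(s)=\int_0^s\min\{g,\beta t_+\}\,dt$. It is convex and nondecreasing, and $h_\beta(s)\ge\frac12\min\{\beta s^2,gs\}$ for $s\ge0$. For a nonempty closed convex set $C$, we have $h_\beta(\operatorname{dist}(\cdot,C))=\operatorname{env}_\beta(g\operatorname{dist}(\cdot,C))$. By (F2), this function is convex, $g$-Lipschitz and $\beta$-smooth.

**Directions.** Let $\gamma=\varepsilon/4$ and $d_0=\lceil5\gamma^{-4}K\ln N\rceil$. For each count vector, draw $w_c$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. By Hoeffding's inequality, the probability that $\langle w_c,w_{c'}\rangle>\gamma^2$ for some $c\ne c'$ is at most $N^{2K}e^{-d_0\gamma^4/2}<1$. Fix a choice with no such pair, and define the unit vectors

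$$
u_c=\frac{(\gamma,w_c)}{\sqrt{1+\gamma^2}}.
$$

Let $C_z$ be the convex cone generated by $\{u_c:z\in c\}$. Then

$$
\langle u_c,u_{c'}\rangle\le\frac{\varepsilon^2}8\quad(c\ne c'),\qquad\operatorname{dist}(su_c,C_z)\ge\frac s2\quad(z\notin c,\ s\ge0). \tag{7}
$$

For the second bound, consider the unit vector $(-\gamma,w_c)/\sqrt{1+\gamma^2}$. Its inner product with $u_c$ is at least $1/2$, and its inner product with every other $u_{c'}$ is nonpositive.

We take $x\in\mathbb R^N$ and $y\in\mathbb R^{d_0+1}$, so the dimension is $O(K\log^5(2K))$.

**Bumps.** Define the rays $\mathcal R_c=\{(p\tilde c,-\frac r4u_c):p\ge2r\}$. Suppose $c\ne c'$ and $p\ge p'\ge0$. Some coordinate has $c_z\ge c'_z+1$, and there

$$
p\tilde c_z-p'\tilde c'_z=(p-p')\tilde c_z+p'(c_z-c'_z)\ge\tfrac34p.
$$

By symmetry,

$$
\|p\tilde c-p'\tilde c'\|\ge\tfrac34\max\{p,p'\}\qquad(c\ne c',\ p,p'\ge0). \tag{8}
$$

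Let

$$
\Gamma_c(\theta)=\frac{\mu r^2}{64}\Big(1-\frac{4\operatorname{dist}^2(\theta,\mathcal R_c)}{r^2}\Big)_+^2,\qquad\Gamma=\sum_c\Gamma_c.
$$

Distinct rays are at distance at least $3r/2$, so the supports of the $\Gamma_c$ are disjoint. Let $\Pi_c$ be the projection onto $\mathcal R_c$, and put $v=\theta-\Pi_c\theta$. Then

$$
\nabla\Gamma_c(\theta)=-\frac\mu4\Big(1-\frac{4\|v\|^2}{r^2}\Big)_+v. \tag{9}
$$

The map $\theta\mapsto v$ is 1-Lipschitz. The map $v\mapsto(1-4\|v\|^2/r^2)_+v$ is 2-Lipschitz, since inside its support its symmetric Jacobian has eigenvalues in $[-2,1]$. Hence $\Gamma$ is nonnegative, $(\mu/2)$-smooth and $(\mu r/8)$-Lipschitz. It vanishes when $\|y\|\ge3r/4$.

**Expansion.** For $a\in\{0,r\}$, define

$$
U_z^a=\operatorname{env}_\mu\Big[\max_{c:\,z\in c}h_{\mu/\varepsilon}(\langle u_c,\cdot\rangle-a)\Big].
$$

By (F2), $U_z^a$ is convex, $g$-Lipschitz and $\mu$-smooth. Put $\mu'=\mu/(1+\varepsilon)$. A one-dimensional calculation gives $\operatorname{env}_\mu h_{\mu/\varepsilon}=h_{\mu'}$. For $z\in c$, the maximum above lies between $h_{\mu/\varepsilon}(\langle u_c,\cdot\rangle-a)$ and $h_{\mu/\varepsilon}(\|\cdot\|-a)$. Taking envelopes gives

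$$
h_{\mu'}(\langle u_c,y\rangle-a)\le U_z^a(y)\le h_{\mu'}(\|y\|-a). \tag{10}
$$

In particular, $U_z^r=0$ when $\|y\|\le r$. At $y=su_c$ with $s\ge0$, both inequalities are equalities. Since $U_z^a$ touches its differentiable lower bound there,

$$
\nabla U_z^a(su_c)=\min\{g,\mu'(s-a)_+\}\,u_c\qquad(z\in c). \tag{11}
$$

**The loss.** With $\bar x=\frac1N\sum_jx_j$, set

$$
\ell(\theta,z)=-g(x_z-\bar x)+\Gamma(\theta)+\varepsilon h_\mu(\|y\|)+h_{L/4}(\operatorname{dist}(y,C_z))-\tfrac12U_z^0(y)-\tfrac12U_z^r(y).
$$

### C.2 Regularity and optimality of the origin

Since $\mu r\le g$, the Lipschitz constant of $\ell(\cdot,z)$ is at most $(1+\frac18+\varepsilon+1+1)g\le G$.

Only $\Gamma$, $-\frac12U_z^0$ and $-\frac12U_z^r$ can be nonconvex, and each is $(\mu/2)$-weakly convex. The third vanishes on the open set $\{\|y\|<r\}$, and the first vanishes on the open set $\{\|y\|>3r/4\}$. These sets cover the space. Thus $\ell(\cdot,z)+\frac\mu2\|\cdot\|^2$ is locally convex, and hence convex.

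The function $\frac L2\|\cdot\|^2-\ell(\cdot,z)$ is convex because $\frac\mu2+\varepsilon\mu+\frac L4\le L$. Now apply the last inequality of (F1) to $\ell(\cdot,z)+\frac L2\|\cdot\|^2$ with $\beta=2L$. After expanding, it states that $\nabla\ell(\cdot,z)$ is $L$-Lipschitz. So the loss is $(G,L,\mu)$-regular.

Next we show that

$$
\frac1N\sum_zU_z^0(y)\le\varepsilon h_\mu(\|y\|)\qquad\text{for all }y. \tag{12}
$$

Call $c$ *heavy* if $\langle u_c,y\rangle>\frac\varepsilon2\|y\|$. If there are $k\ge1$ heavy vectors, then (7) gives

$$
\frac{k^2\varepsilon^2}4<\Big\|\sum_{c\text{ heavy}}u_c\Big\|^2\le k+\frac{k^2\varepsilon^2}8,
$$

so $k<8/\varepsilon^2$. Hence at most $8K/\varepsilon^2\le\varepsilon N/2$ values of $z$ belong to a heavy vector. For these $z$, (10) gives $U_z^0(y)\le h_\mu(\|y\|)$. For every other $z$, (F2) and convexity give

$$
U_z^0(y)\le h_{\mu/\varepsilon}(\varepsilon\|y\|/2)=\varepsilon h_\mu(\|y\|/2)\le\tfrac\varepsilon2h_\mu(\|y\|).
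$$

Averaging proves (12).

The linear term of $\ell$ averages to zero, $\Gamma\ge0$, and $U_z^r\le U_z^0$. Therefore

$$
\mathcal L(\theta)\ge\frac1N\sum_zh_{L/4}(\operatorname{dist}(y,C_z))\ge0. \tag{13}
$$

For $0\le p\le r$, the point $(p\tilde c,0)$ is at distance at least $3r/4$ from every ray, by (8) and $\|\tilde c\|\ge3/4$. So $\mathcal L$ vanishes there. These points include the origin and the first iterate, which is $(\alpha\mu r\tilde c,0)$ by (14)–(15) below. Thus both the population risk and the MAML objective attain their minimum value $0$ at the origin. This proves part (a).

### C.3 The trajectory

Fix a training set with count vector $c$. We claim that $\theta_t=(p_t\tilde c,s_tu_c)$ with $p_t,s_t\ge0$. This holds at $t=0$.

At such a point, (8) shows that all bumps other than $\Gamma_c$ are inactive. For every training sample $z$ we have $s_tu_c\in C_z$, so the distance term has zero gradient. Moreover,

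$$
\theta_t-\Pi_c\theta_t=\big(-(2r-p_t)_+\tilde c,\ (s_t+r/4)u_c\big).
$$

Put $\chi_t=(1-4\|\theta_t-\Pi_c\theta_t\|^2/r^2)_+\in[0,1]$. By (9) and (11), the next iterate has the same form, with

$$
p_{t+1}=p_t+\alpha\Big(\mu r-\frac\mu4\chi_t(2r-p_t)_+\Big)\ge p_t+\frac{\alpha\mu r}2, \tag{14}
$$

$$
s_{t+1}=s_t+\alpha\Big(\frac\mu4\chi_t\Big(s_t+\frac r4\Big)+\Lambda(s_t)\Big). \tag{15}
$$

Here

$$
\Lambda(s)=\tfrac12\min\{g,\mu's\}+\tfrac12\min\{g,\mu'(s-r)_+\}-\varepsilon\min\{g,\mu s\}.
$$

Since $\mu'\ge(1-\varepsilon)\mu$ and $\varepsilon\le1/6$, for $s\ge0$ we have

$$
\Lambda(s)\ge\tfrac14\min\{g,\mu s\},\qquad\Lambda(s)\ge(1-2\varepsilon)\min\{g,\mu(s-r)_+\}. \tag{16}
$$

So $p_t$ and $s_t$ are nondecreasing, which completes the induction.

**Leaving the bump.** By (14), $p_t\ge2r$ for $t\ge\lceil4/(\alpha\mu)\rceil$. For such $t$ there are two cases.

- If $s_t\le r/8$, then $\chi_t\ge7/16$, and the first term in the bracket of (15) is at least $7\mu r/256$.
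- If $s_t>r/8$, then $\Lambda(s_t)\ge\mu r/32$.

In both cases $s_{t+1}-s_t\ge\alpha\mu r/40$. Hence $s_\tau\ge2r$ at the time

$$
\tau=\Big\lceil\frac4{\alpha\mu}\Big\rceil+\Big\lceil\frac{80}{\alpha\mu}\Big\rceil\le\frac{86}{\alpha\mu}.
$$

**Growth at the full rate.** Put $\sigma_k=s_{\tau+k}-r$ and $v_k=\bar\delta_k/4+r$. Then $\sigma_0\ge v_0=r$, and

$$
\sigma_{k+1}\ge\sigma_k+(1-2\varepsilon)\alpha\min\{g,\mu\sigma_k\},\qquad v_{k+1}=v_k+\alpha\min\{g,\mu v_k\}.
$$

Let $n$ be the first index with $\mu v_n\ge g$. For $k\le n$ we have $v_k=\rho^kr$ and $\rho^k\le2K$. The right side of the recursion for $\sigma$ is increasing in $\sigma_k$, and $1+(1-2\varepsilon)\alpha\mu\ge\rho^{1-2\varepsilon}$. Induction therefore gives

$$
\sigma_k\ge\rho^{(1-2\varepsilon)k}r\ge(2K)^{-2\varepsilon}v_k\ge v_k/2\qquad(k\le n).
$$

For $k\ge n$ we have $\mu\sigma_k\ge g/2$. So $\sigma_k$ increases by at least $\alpha g/3$ per step, while $v_k$ increases by $\alpha g$. Thus $\sigma_k\ge v_k/3$ for all $k$.

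Finally, $v_{k+1}\le\rho v_k$ and $\rho^\tau\le e^{86}$. For $q\ge86/(\alpha\mu)$ this gives

$$
s_q\ge\frac{v_{q-\tau}}3\ge\frac{e^{-86}}{12}\,\bar\delta_q.
$$

At least half of the values of $z$ are outside $c$. By (7) and (13),

$$
\mathcal L(\theta_q)\ge\tfrac12h_{L/4}(s_q/2)\ge\tfrac1{64}\min\{Ls_q^2,\ Gs_q\}.
$$

This proves part (b). ∎

## D PROOF OF THEOREM 3

**Upper bound.** For each task, $\mathcal L(\theta^*)-\mathcal L^*\le\min\{GR_T,LR_T^2/2\}$. Hence $B_q\le2M_1$.

If $\alpha qL\le1$, then $M_1=\min\{GR,LR^2\}$, and Theorem 1(c) gives the bound $2M_1+8M_2$. Otherwise $M_2=\alpha qG^2/K$, and we bound the minimum in Theorem 1(b) in three cases.

- If $\bar\delta_q=\delta_q$, it is at most $8M_2+22M_3$.
- If $K=1$, then $\bar\delta_q=\alpha qG$, so it is at most $2M_2$.
- If $K\ge2$ and $\bar\delta_q<\delta_q$, the cap was active at some step, so $L\bar\delta_q\ge\mu\bar\delta_q>G/2$. The minimum is then at most $2G\bar\delta_q\le4M_3$.

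**Lower bound.** It suffices to attain each $M_i$ separately, up to a universal factor, with a single task.

*The term $M_1$.* We use two one-dimensional losses that do not depend on $z$. Both are even, have minimum $f(0)=0$, and are started at $\theta^*=R$.

For the first, let $f'(\theta)=\min\{G,\mu\theta,\mu(R-\theta)_+\}$ for $\theta\ge0$. This loss is $G$-Lipschitz and $\mu$-smooth, hence regular. The point $R$ is stationary. Integrating over $[R/4,3R/4]$ gives

$$
\mathsf{ER}=f(R)\ge\tfrac18\min\{GR,\mu R^2\}.
$$

For the second, let $f'(\theta)=\min\{L\theta,\eta\}$ for $\theta\ge0$, where $\eta=\min\{G,LR/2,R/(2\alpha q)\}$. This loss is convex and regular. The iterate moves by at most $R/2$, so

$$
\mathsf{ER}\ge f(R/2)\ge\frac{\eta R}4\ge\tfrac18\min\Big\{GR,\ LR^2,\ \frac{R^2}{\alpha q}\Big\}.
$$

The two minima sum to at least $M_1$, so $\mathsf{ER}^{\sup}\ge M_1/16$.

*The term $M_2$.* Let $\nu=\min\{L,1/(\alpha q)\}$. Let $H$ be the even function with $H(0)=0$ and $H'(\theta)=\min\{\nu\theta,G/2\}$ for $\theta\ge0$. Take $\ell(\theta,z)=H(\theta)-Gz\theta/2$ with $z$ uniform on $\{\pm1\}$, and $\theta^*=\theta_T^*=0$. With $\bar z$ the sample mean, the iterates are

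$$
\theta_t=\frac{G\bar z}{2\nu}\big(1-(1-\alpha\nu)^t\big),
$$

and they stay in the quadratic region of $H$. Since $\mathbb E\bar z^2=1/K$ and $\alpha\nu q\le1$,

$$
\mathsf{ER}=\frac{G^2}{8\nu K}\big(1-(1-\alpha\nu)^q\big)^2\ge\frac{G^2\nu\alpha^2q^2}{32K}=\frac{M_2}{32}.
$$

*The term $M_3$.* If $\alpha\mu q\ge86$, apply Theorem 2. Otherwise $\bar\delta_q\le e^{86}\alpha qG/K$. Then $M_3\le e^{172}M_2$, and the preceding example suffices. ∎
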